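# Fog of War Chess on n×n Boards without Draw Rules: Winning Chances Are Uncomputable and Guaranteed Wins Are 2-EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fog of War chess, a player sees only the squares that their own pieces can move to. Gehnen and Stannat determined for three endgames whether White can guarantee a win. We study this question for arbitrary positions on an $n\times n$ board, which need not be reachable from an opening position. As in their work, the initial position is known, and there is no repetition or fifty-move rule. We show that deciding whether White can guarantee a win is 2-EXPTIME-complete. If the players may randomize, White's winning chance cannot even be approximated: no algorithm distinguishes the positions in which it exceeds 99% from those in which it is at most 1%. Classical chess, in contrast, can be solved in exponential time.

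## 1 Introduction

Fog of War chess, or dark chess, is a widely played chess variant in which most of the opponent's army is usually hidden. Zhang and Sandholm recently built a program that plays it at a superhuman level [14].

The theory of its endgames was started by Gehnen and Stannat [9]. They proved that a king with a queen, or with two rooks, is guaranteed to capture a lone king, while a king with one rook is not. Each case needs its own long argument. It is therefore natural to ask for a general method that decides whether a position is a guaranteed win, and that otherwise finds the probability with which it can be won.

For classical chess on an $n\times n$ board, such a method exists, and the problem is EXPTIME-complete [8]. Abstract games with hidden information can be harder. Reif showed that finding a guaranteed win can take doubly exponential time [11]. Auger and Teytaud showed that the optimal winning probability can be uncomputable, even with two players and no chance moves [1].

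Less is known about games that people play. The hardness results for Go carry over to Phantom Go [13]. Undecidability has been obtained from an unbounded supply of game objects [5], and from teams whose members cannot share their knowledge [7, 10]. Neither is available in a two-player game on a finite board.

In this article, we settle both questions for Fog of War chess. The input is any position on an $n\times n$ board, known to both players, and we follow [9] in ignoring the draw rules.

- **The winning chance is uncomputable.** For every fixed $0<\varepsilon<1/2$, no algorithm distinguishes a winning chance above $1-\varepsilon$ from one of at most $\varepsilon$ (Theorem 12).
- **Deciding whether White has a guaranteed win is 2-EXPTIME-complete** (Theorem 14). So the fog provably makes chess harder.

We know of no earlier result of either kind for a two-player game that people play on a finite board.

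Section 2 introduces an abstract game and derives its hardness from known ideas. The new part is the simulation of this game on the chessboard. The difficulty is that Black has to update a secret memory correctly for an unbounded time, although White cannot see this memory and Black can take back every move. We build the position in Section 3 and give strategies for White and Black in Sections 4 and 5. Section 6 contains the main theorems, and we finish with some open questions.

### 1.1 Rules

We use the rules of [9] on an $n\times n$ board.

- The pieces have their classical moves. Checks need not be answered, and the game is won by capturing the opposing king.
- After every move, each player sees their own pieces and the squares these can move to, including any opposing piece standing there. In particular, a player knows whether a pawn of theirs is blocked.
- The players remember everything they have seen.
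- There is no repetition rule and no fifty-move rule. An infinite game is a draw. We also count it as a draw if a player has no move, which will not happen in our strategies.

A *position* is any placement of pieces with one king of each colour and no pawn on the first or last rank. Both players know the initial position, and White moves first. Castling, double steps and promotions play no role in our construction.

### 1.2 Notation

A *strategy* chooses a move based on the player's observations so far. White has a *guaranteed win* if one strategy wins against all strategies of Black. A *randomized strategy* is a probability distribution on strategies. White's *winning chance* in a position $P$ is

$$\operatorname{val}(P)=\sup_{\mu}\inf_{\nu}\ \Pr\nolimits_{\mu,\nu}[\text{White wins}],$$

where $\mu$ and $\nu$ range over the randomized strategies of White and Black.

We write $(x,y)$ for the square on file $x$ and rank $y$, with the origin in the interior of the board. White pawns move towards larger $y$. The ranks $y\ge1$ form the *upper half*, and the other ranks form the *lower half*. The *distance* between two squares is measured in king moves on an empty board.

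## 2 Hidden-State Games

A *hidden-state game* $G$ consists of a start state $s_0\in\{0,1\}^m$ and two Boolean circuits $R_0(u,v)$ and $R_1(u,v)$, where $u$ and $v$ are tuples of $m$ variables. A state $s'$ is an *$a$-successor* of $s$ if $R_a(s,s')$ is true. We require that each state has successors either for both letters $a\in\{0,1\}$ or for neither. In the second case the state is *dead*.

In each round, White names a letter $a$, and Black replaces the current state by one of its $a$-successors. White is told only the first bit of the new state. White wins if a dead state is reached.

Thus a strategy of White maps sequences of revealed bits to letters, and a strategy of Black maps sequences of letters to states. Guaranteed wins and $\operatorname{val}(G)$ are defined as for chess. Below, the *safe state* is a state whose only successor is itself. Bit strings to which we give no meaning lead to the safe state.

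Our first reduction starts from probabilistic automata. Such an automaton has a finite state set $Q$, a start state, an accepting state, and a function $\delta:Q\times\{0,1\}^2\to Q$. On reading the letter $a$ in state $q$, it tosses a fair coin $r$ and moves to $\delta(q,a,r)$. Its *value* is the supremum, over all words, of the probability of ending in the accepting state.

We use the following theorem of Condon and Lipton [6], in the form given by Rote [12, Theorems 1 and 7, Section 4.3.3]: *for every fixed $0<\varepsilon<1/2$, no algorithm distinguishes such automata of value above $1-\varepsilon$ from those of value at most $\varepsilon$.*

Chess has no coins, so the two players will produce them together. This is a jointly controlled lottery [2], and the next lemma is a version of the result of Auger and Teytaud [1].

**Lemma 1.** *From a probabilistic automaton one can compute a hidden-state game with the same value.*

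*Proof.* The state of the game contains the state $q$ of the automaton, and its first bit is always $0$. The rounds come in blocks of three.

1. White says "stop" or "continue". On "stop", the game moves to a dead state if $q$ is accepting, and to the safe state otherwise.
2. White names an input letter $a$. Black stores it together with a bit $b$ of his choice.
3. White names a bit $c$, and $q$ is replaced by $\delta(q,a,b\oplus c)$.

Suppose that White enters a word $w$, chooses the bits $c$ independently and uniformly, and then stops. Against any strategy of Black, the bits $b\oplus c$ are independent fair coins. Hence White wins with the acceptance probability of $w$.

Conversely, let Black choose the bits $b$ independently and uniformly. White learns nothing, so each strategy of White is a fixed sequence of letters. It either never stops, or wins with the acceptance probability of one word. ∎

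The second reduction uses Reif's idea of secretly watching one tape cell [11].

**Lemma 2.** *Deciding whether White has a guaranteed win in a hidden-state game is 2-EXPTIME-hard.*

*Proof.* Every language in 2-EXPTIME is accepted by an alternating one-tape Turing machine in space $2^p$, where $p$ is polynomial in the input length [4]. We may assume that each non-halting configuration has two successors, numbered by a bit $c$. A configuration is a word of length $2^p$ in which one symbol is marked with the machine state. The $i$-th symbol of successor $c$ is determined by $c$ and the symbols at positions $i-1,i,i+1$.

In the first round, Black secretly chooses a position $i$. White then spells out words $C_0,C_1,\dots$ of length $2^p$, using a fixed number of letters per symbol. The $i$-th symbol of $C_0$ is compared with the initial configuration. The $i$-th symbol of each later word is compared with the symbol computed from the previous word and the last bit $c$. A mismatch leads to the safe state at once. At the end of a word, the game continues as follows:

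- A malformed or rejecting configuration leads to the safe state, and an accepting configuration leads to a dead state.
- After an existential configuration, White's next letter is $c$.
- After a universal configuration, Black chooses $c$, and it is revealed as the first bit. At all other times the first bit is $0$.

The state has to store only $i$, a position counter and a constant number of symbols and flags. The circuits can therefore be built in polynomial time.

If the machine accepts the input, White spells out the true configurations, follows an accepting computation tree, and wins.

Otherwise, fix a strategy of White. As long as the words are correct, Black makes universal choices from which the machine still does not accept. Up to the first wrong symbol, White's letters do not depend on $i$. If no symbol is ever wrong, no dead state is reached. If one is, Black chooses the position of the first wrong symbol as $i$ and reaches the safe state. ∎

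**Lemma 3.** *A hidden-state game can be transformed in polynomial time, preserving its value and the existence of a guaranteed win, so that*

1. *$R_0$ and $R_1$ are formulas in conjunctive normal form, and*
2. *there is a state $\bot$ with $R_a(\bot,s')$ for all $a$ and $s'$.*

*Proof.* Append to $v$ one bit for each gate of the two circuits. Use clauses to say that these bits are the gate values and that circuit $a$ outputs true. The corresponding bits of $u$ are ignored. The old and new successors are then in bijection.

Next, append a flag, which is $0$ in the start state. Call it $f$ in $u$ and $f'$ in $v$. Add the literal $f$ to every clause, and add the clause $f\vee\neg f'$. The flag stays $0$ in every play, and any state with flag $1$ can serve as $\bot$. ∎

## 3 Building the Position

Fix a game $G$ as in Lemma 3. We construct a position $P(G)$ in which almost every square is occupied and almost every piece is unable to move.

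A White knight, the *hunter*, travels along two loops, one for each letter. It passes gates at which it could break through to the Black king. A Black knight, the *runner*, has to defend each gate in time. To get from one gate to the next, the runner must pass a test of Black's memory. Changing a bit of this memory takes so long that it cannot be done between two consecutive tests of that bit.

Walls of immobile pieces, chains of pieces with one empty square, and a piece for waiting moves were used for helpmate problems by Brunner, Demaine, Hendrickson and Wellman [3]. We use these devices as well.

### 3.1 Preparing Observations

We will specify a set of *open* squares, which are empty unless we put a piece on them. The upper half belongs to White and the lower half to Black. Every square that is not open is filled as follows.

> **Filling rule.** The square receives a pawn of the player who owns its half. If the square in front of this pawn would be open or off the board, it receives a bishop of that player instead.

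The two armies thus stand back to back along ranks $0$ and $1$.

With one exception per gate, all open squares lie on even files. Two such squares are a knight's move apart exactly if they differ by $(\pm2,\pm1)$. For even $x$, we call the parity of $x/2+y$ the *layer* of $(x,y)$. We obtain two facts:

- A knight that stays on even files stays in its layer.
- Under knight moves, each layer is a square grid with axes $(2,1)$ and $(2,-1)$.

To *draw* a plane graph in a layer means to open a set of squares that induces a subdivision of this graph. Vertices of degree above three are first replaced by small trees. Drawings in different layers may cross, and no knight can change from one to the other. Parts that are not meant to meet or cross are kept at distance at least ten.

### 3.2 Windows, Gates and Wires

**Windows** allow a player to watch one square in the opponent's half. Let $w=(x,y)$ lie in the middle of a straight run of a path in the upper half, away from the other half. We open $(x,y+1)$ and place a Black pawn there, called a *scout*. The White pawns on $(x\pm1,y)$ are replaced by White knights, so the scout is not attacked (Figure 1). The square $w$ is the *window*. Black knows when it is occupied, because the scout is then blocked.

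Windows in the lower half are obtained by reflecting the picture and exchanging the colours.

```
 y+2    P  P  P  P  P
 y+1    P  P  s  P  o
 y      P  N  w  N  B
 y-1    o  P  B  P  P
 y-2    B  P  P  P  P
              x
```

*Figure 1: A window `w` with its scout `s`. The squares `o` belong to the path. `P`, `B` and `N` are White pawns, bishops and knights.*

A scout can capture one of the two knights. It can also advance to $w$, where it is blocked, and later capture a pawn on $(x\pm1,y-1)$. In the first case, the bishop on $(x,y-1)$ can recapture. In the second case, the pawn on $(x,y-2)$ can. Neither exchange leaves a piece on the path.

**Gates** are the places where White can break through. We describe a gate on file $0$, and the others are translates by multiples of four. We open the squares

$$(0,y)\ \text{ for } -2\le y\le2,\qquad (3,1),\ (4,1),\ (4,2),\ (4,3).$$

The square $(0,2)$ is the *gate*, and $(0,-2)$ is its *post*. Both lie in layer $0$. The hunter's path leaves the gate through $(-2,3)$ and $(-4,4)$. The runner's path leaves the post through $(-2,-3)$ and $(-4,-4)$.

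A knight on the gate attacks exactly two Black pieces, the *gate pawns* on $(\pm1,0)$. A knight on the post protects both (Figure 2).

```
  3    o  P  P  P  B  P  h  P  B
  2    B  P  G  P  P  P  .  P  P
  1    P  P  .  P  P  h  .  P  P
  0    p  p  .  p  p  p  p  p  p
 -1    p  p  .  p  p  p  p  p  p
 -2    b  p  *  p  p  p  p  p  p
 -3    o  p  p  p  p  p  p  p  p
      -2 -1  0  1  2  3  4  5  6
```

*Figure 2: A gate `G` and its post `*`. The squares `h` lead to the highway, and the dots are further empty squares. `p` and `b` are Black pawns and bishops.*

Above all gates runs the *highway*, which lies in layer $1$. It consists of the squares $(x,4)$ with $x\equiv2$ and $(x,5)$ with $x\equiv0 \pmod 4$. For some multiple $X$ of four to the right of all gates, it ends with

$$(X-2,4),\ (X,3),\ (X+2,2),\ (X+4,1).$$

We also open $(X+2,1)$. The Black king replaces the pawn on $(X+5,-1)$, a knight's move from the end of the highway.

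**Wires** form Black's memory. A *wire* is a path drawn in layer $1$ of the lower half, with Black knights on all of its squares but one. The square without a knight is its *gap*. Moving a knight shifts the gap by one place along the wire.

Where a path in layer $0$ crosses a wire, we let them run straight in the directions $(2,1)$ and $(2,-1)$. We arrange that a square $(x,y)$ of the path lies directly below a square $(x,y+1)$ of the wire, while $(x,y-1)$ and $(x,y+2)$ are not open.

At some crossings we put a Black rook on $(x,y)$ and call this square a *contact*. The rook is confined to $(x,y)$ and $(x,y+1)$. Hence **the runner can stand on a contact only while the gap of the wire is directly above it**.

### 3.3 The Layout

For a tuple $z$ of variables, let $D(z)=\bigwedge_i(z_i\vee\neg z_i)$. We will evaluate formulas on partial assignments, and a clause counts as satisfied if it contains a true literal. So $D(z)$ says that every $z_i$ has a value.

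Put $N=40m$ and $K=2N+4$. The *station graph* consists of two cycles of length $K$, called *loop* $0$ and *loop* $1$, which share one vertex, the *hub*. Its vertices are the *stations*. The edges of loop $a$ are numbered starting from the hub and carry the following formulas.

| Edges | Formula | Black's intended action |
|---|---|---|
| $1,\dots,N$ | $D(u)$ | write the next state into $v$ |
| $N+1,\ N+2$ | $D(u)\wedge D(v)\wedge R_a(u,v)$ | pass the test of the transition |
| $N+3,\dots,2N+2$ | $D(v)$ | copy $v$ into $u$ |
| $2N+3,\ 2N+4$ | $D(u)\wedge D(v)\wedge(u=v)$ | pass the test of the copy |

Here $u=v$ is written with two clauses per bit. Every formula occurs on at least two edges of its loop.

We arrange the stations in a row, with the hub in the middle, loop $0$ running to the left and loop $1$ running to the right. Every edge then joins two neighbours in the row, except for the last edge of each loop. Each station gets a gate and a post. We first draw the *core* of the position, which contains the gates, the highway and the following three parts.

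1. **The band.** In layer $1$ of the lower half we draw $4m$ horizontal zigzag paths, one below the other. Each of the $2m$ variables owns two neighbouring paths, its *$0$-section* and its *$1$-section*.

2. **The runner's track**, in layer $0$ of the lower half (Figure 3).
   - From each post, a *stem* leads down through a window and across the band to the *node* of the station. A *lane* for a literal is a path across the band with exactly one contact. This contact is on the $1$-section of $z$ for the literal $z$, and on the $0$-section for $\neg z$.
   - The stem of the hub is special. It splits into a lane for $\neg u_1$ and a lane for $u_1$, which rejoin below the band. Each of them has its own window above the band. We number these windows $0$ and $1$, respectively. The other stems have no contacts.
   - For each edge of the station graph, the two nodes are joined by a *test* of its formula. For each clause in turn, the track climbs across the band without a contact and splits into one lane per literal. These lanes descend and rejoin below the band.
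   - The test of an edge between neighbours lies between their stems. The test of a last edge lies beyond the outermost stem, and from there the track returns to the hub underneath the other tests.

3. **The hunter's track**, in layer $0$ of the upper half. From each gate, a tree crosses the highway and ends in one upward path for each edge at that station.

```
    post                                    post
      |                                       |
    window      +----+----+    +----+       window
      |         |    |    |    |    |         |
======|=========|====r====|====|====|=========|=====  z  = 0
======|=========|====|====|====|====r=========|=====  z  = 1
======|=========|====|====|====|====|=========|=====  z' = 0
======|=========|====|====r====|====|=========|=====  z' = 1
      |         |    |    |    |    |         |
    node--------+    +----+----+    +-------node
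```

*Figure 3: Schematic test of $(\neg z\vee z')\wedge z$ between two stations. The double lines are sections, and `r` marks a contact.*

Within each layer this drawing has no crossings, and it has polynomial width and height. Let $L\ge100$ be the number of squares of a rectangle containing the core, and put $\Lambda=10L^2$.

We now add the long parts. The upward paths of the hunter's track are continued, gaining one rank per move. Each gets a window just above rank $\Lambda+2$, which we assign to the station that the path comes from. Just above rank $2\Lambda$, the two paths of each edge are joined. The last edge of each loop passes over the others. The two sections of each variable are continued to the right and joined, so that they become the two end parts of one wire. We use between $16\Lambda$ and $17\Lambda$ squares for this connection.

These choices give the following properties.

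- **(A)** On the hunter's track, each window is at least $\Lambda$ moves away from every gate and every other window.
- **(B)** The gates of adjacent stations are at most $5\Lambda-L$ moves apart, and Black has at most $L$ scouts.
- **(C)** A gap needs more than $15\Lambda$ moves to get from one section of its wire to the other, and at most $20\Lambda$ moves to traverse the whole wire.

We say that a wire *stores* the bit $b$ if its gap is at the left end of its $b$-section. Initially the wires store $(u,v)=(s_0,s_0)$, the hunter stands on the gate of the hub, and the runner stands on the post of the hub.

Each player also gets an *idle knight* in their own half, which can move back and forth between two isolated open squares on even files. Finally, we choose a square board with a margin around everything, and put the White king in a top corner. This completes $P(G)$, which can be computed from $G$ in polynomial time.

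### 3.4 The Possible Moves

We call a player *careful* if he never moves his scouts, answers every capture by an opposing scout with the immediate recapture described above, and otherwise moves only the pieces on his track, wires, contacts and idle squares, within these parts. An opposing scout that waits on a window is captured in passing.

**Lemma 4.** *Suppose that no gate pawn has been captured.*

1. *If White has been careful, Black can move only the runner along its track, the knights along their wires, the rooks between their two squares, his idle knight and his scouts.*
2. *If Black has been careful, White can move only the hunter along its track, his idle knight and his scouts, or capture a gate pawn with the hunter from a gate.*

*In both cases, an opposing scout captures at most one piece. This piece is a pawn or knight next to its window, and the careful player's track remains usable.*

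*Proof.* Consider the half that belongs to the opponent of the careful player. The only foreign pieces in it are scouts, which have not moved.

A pawn placed by the filling rule is blocked. It has nothing to capture, since the two pawns that would attack a scout were replaced by knights. By Figure 1, these knights attack no open square.

A bishop on the top or bottom rank is surrounded by its own pieces. Every other bishop stands on an even file. None stands on rank $0$ or $1$, because each open square of rank $2$ has an open square below it, and each open square of rank $-1$ has one above it. The diagonal neighbours of these bishops therefore lie on odd files of the same half. The only open squares on odd files are the copies of $(3,1)$, and by Figure 2 no bishop is diagonally adjacent to them. So no bishop can move. The king is also surrounded by its own pieces.

Each remaining knight is confined to its drawing, since it cannot change layers. In particular, it cannot reach the initial square of a scout. The dots in Figure 2 and the square $(X+2,1)$ are a knight's move from no open square, and $(3,1)$ is a knight's move only from the open square $(4,3)$. The runner stays on ranks $y\le-2$ and cannot reach the upper half. The hunter stays on ranks $y\ge3$ except at the gates, so only there can it reach the lower half.

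The statements about rooks and scouts were shown in Section 3.2. ∎

## 4 White's Strategy

In this section, we turn a strategy for $G$ into a strategy for $P(G)$. We first show that an undefended gate decides the game. Afterwards, we show that Black can defend all gates only by playing $G$ correctly.

### 4.1 Breaking through a Gate

**Lemma 5.** *Suppose that White has been careful and is to move. If the hunter is on a gate and the runner is not on its post, then White wins.*

*Proof.* Let the gate be on file $0$. The hunter captures on $(1,0)$, moves to $(3,1)$, $(4,3)$ and $(6,4)$, follows the highway to the right, and captures the king. This takes at most $L$ moves, during which White ignores the scouts.

On $(1,0)$, the hunter could be captured only from the post, so it survives Black's first reply. The missing gate pawn frees no pawn or bishop of Black. It does give the runner one exit from its track, namely from the post to $(1,0)$. Black can use this exit at the earliest in his second reply.

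Hence, for $k\ge2$, after Black's $k$-th reply the runner has either never left its track or stands on a file $x\le2k-3$. The hunter and the rest of its route are then in the upper half, on files $x\ge2k-2$. So the runner can neither capture nor obstruct the hunter.

The Black scouts start above rank $\Lambda$ and cannot reach the highway within $L$ moves. The White king stands above all scouts and is too far away for the runner. The Black king cannot move. ∎

### 4.2 Forcing Black to Follow the Game

A *tour* of loop $a$ starts at the hub and follows the edges $1,\dots,K$ of that loop. White plays carefully and performs tours $a_1,a_2,\dots$, moving the hunter along shortest paths to the gate of each station in turn.

*Time $t$* is the moment after both players have made $t$ moves. Let $j_0,j_1,\dots$ be the stations visited, and let $t_i$ be the time of arrival at the gate of $j_i$. We put $t_{-1}=t_0=0$. By (B), we have $t_i-t_{i-1}\le5\Lambda$, including all recaptures.

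The runner *reports* to a station when it stands on a window in the stem of that station. At time $0$, it counts as having reported to the hub. White sees every report through his scouts. White uses the following rule.

> If at time $t_i$ the latest report was not to $j_i$, break through the gate.

The windows of a stem separate its post from the rest of the track. So whenever the rule applies, the runner is not on the post of $j_i$, and White wins by Lemma 5.

**Lemma 6.** *Suppose that White performs the tours $a_1,\dots,a_k$ and the rule applies at none of the times $t_1,\dots,t_{kK}$. Then there are states $s_1,\dots,s_k$ such that for each $r\le k$:*

1. *$s_r$ is determined by the play up to time $t_{rK}$,*
2. *$s_r$ is an $a_r$-successor of $s_{r-1}$, and*
3. *White knows the first bit of $s_r$ at time $t_{rK}$.*

*Proof.* For $1\le i\le kK$, let $J_i=[t_{i-2},t_i]$. We define a partial assignment $\alpha_i$. A variable gets the value $b$ if the gap of its wire lies in the $b$-section at some time in $J_i$.

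The interval $J_i\cup J_{i+1}$ has length at most $15\Lambda$. By (C), $\alpha_i$ is well defined, and $\alpha_i$ and $\alpha_{i+1}$ agree wherever both are defined.

Let $\varphi$ be the formula on the edge from $j_{i-1}$ to $j_i$. We claim that $\alpha_i$ satisfies $\varphi$. Since the rule did not apply, the runner reported to $j_{i-1}$ during $[t_{i-2},t_{i-1}]$ and to $j_i$ during $(t_{i-1},t_i]$. It therefore went from one stem to the other within $J_i$.

Choose a second edge with formula $\varphi$ on the same loop. Together, the two edges separate $j_{i-1}$ from $j_i$ in the station graph. Thus, for each clause of $\varphi$, the contacts of this clause in the two tests separate the two stems. The runner stood on one of these contacts at some time in $J_i$. At that time the gap was directly above it, so the corresponding literal is true in $\alpha_i$. This proves the claim.

Now follow the first tour. As $0\in J_1$, the assignment $\alpha_1$ gives $u$ the value $s_0$. The formulas on the edges $1,\dots,N+2$ all contain $D(u)$, so $u$ keeps this value on them. The formulas on the edges $N+1,\dots,K$ all contain $D(v)$, so $v$ has one common value on them, which we call $s_1$. Edge $N+1$ shows that $R_{a_1}(s_0,s_1)$ holds. Edge $K$ shows that $\alpha_K(u)=s_1$, and this value carries over to the first edge of the next tour. By induction, the states $s_r=\alpha_{rK}(u)$ satisfy (1) and (2).

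For (3), let $i=rK$. Consider the last report up to time $t_i$ to a station other than the hub. It lies in $J_i$. The next report takes place at one of the two windows of the hub, say window $b$. Since the runner has not passed the other window in between, it arrived from below, over the contact of this lane. Hence $\alpha_i(u_1)=b$, and White has seen $b$. ∎

**Corollary 7.** *There are maps $\sigma\mapsto\hat\sigma$ from White's strategies in $G$ to those in $P(G)$, and $\hat\tau\mapsto\tau$ from Black's strategies in $P(G)$ to those in $G$, with the following property. If $\sigma$ wins against $\tau$, then $\hat\sigma$ wins against $\hat\tau$. Moreover, $\hat\sigma$ never loses.*

*Proof.* The strategy $\hat\sigma$ plays as above. It chooses each tour by applying $\sigma$ to the bits obtained from Lemma 6.

To define $\tau(a_1\dots a_k)$, let White perform these tours against $\hat\tau$. If the rule never applies, take the state $s_k$ of Lemma 6. Otherwise take the lexicographically first legal successor, if there is one. This definition does not depend on $\sigma$.

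If $\hat\sigma$ never breaks through against $\hat\tau$, then Lemma 6 yields an infinite play of $\sigma$ against $\tau$. So if $\sigma$ wins, $\hat\sigma$ breaks through and wins. By Lemmas 4 and 5, the White king is never captured. ∎

## 5 Black's Strategy

We now show that White can achieve no more on the board than in $G$. White might wait, turn around, run through a loop backwards, or try to learn the state from the timing of the reports. Black's strategy has to cope with all of this.

### 5.1 Moving from Post to Post

**Lemma 8.** *Let $s'$ be an $a$-successor of $s$. One can assign an arrangement of the wires to each station along loop $a$, starting with $(s,s)$ stored at the hub and ending with $(s',s')$ stored at the hub, such that the following holds for every edge and both directions.*

1. *In exactly $\Lambda$ moves, called a* step, *Black can bring the runner from one post to the other and the wires from one arrangement to the other.*
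2. *The moves of the step after which the runner is within distance two of a window, and its squares at those moments, depend only on the edge and the direction. For an edge at the hub, they also depend on the first bit of the state stored at the hub.*

*Proof.* By (C), changing $v$ from $s$ to $s'$ takes at most $20m\Lambda$ moves. Split these moves into $N=40m$ consecutive portions of at most $\Lambda/2$ moves, and assign the portions to the edges $1,\dots,N$. In the same way, distribute the moves that change $u$ from $s$ to $s'$ over the edges $N+3,\dots,2N+2$. The other edges get empty portions.

This defines the arrangements. On each edge, the variables of its formula are not touched by its portion, and they store a satisfying assignment.

A step has three parts.

1. The runner descends its stem to the node.
2. The runner passes the test, using the lane of a true literal in each clause. Black then plays the portion of the edge, or takes it back if he is going backwards. He fills the spare time with idle moves.
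3. The runner climbs the new stem to the post.

In the stem of the hub, the runner uses the lane given by the stored value of $u_1$. To pass a contact, Black brings the gap above it, raises the rook, moves the runner across, lowers the rook, and returns the gap.

The runner makes at most $L$ moves. Each of the at most $L$ contacts costs at most $2L+2$ further moves. Together these are at most $5L^2=\Lambda/2$ moves, so the idle moves can bring the total to exactly $\Lambda$.

The runner is near a window only in the first and third part. These parts open and close the step, and each depends only on the stem and the lane used in it. ∎

### 5.2 Following the Hunter

Let $\tau$ be a strategy of Black in $G$. We define a careful strategy $\hat\tau$.

Black keeps a *current station*, initially the hub. His scouts show him every visit of the hunter to a window. When the hunter reaches a window of another station, it has come along an edge from the current station. Black then starts the step along this edge with his next move, and makes the new station current. A step is interrupted only for recaptures. Outside steps, Black makes idle moves.

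It remains to say which pair of states Black uses in Lemma 8. He remembers the word $h$ of tours completed so far. Suppose that he leaves the hub with the state $s$ stored and enters loop $a$.

- If he enters by the first edge, he uses the pair $(s,\tau(ha))$. If $s=\bot$, he uses $(\bot,\bot)$ instead.
- If he enters by the last edge, he uses the pair $(\bot,s)$. This is allowed by Lemma 3.

He keeps this pair until he is back at the hub. Then there are three cases.

- He returns by the edge by which he entered. The wires store $(s,s)$ again, and $h$ is unchanged.
- He entered by the first edge and returns by the last. A tour is completed, $a$ is appended to $h$, and the wires store the new state.
- He entered by the last edge and returns by the first. The wires now store $(\bot,\bot)$, and they do so at every later visit to the hub. We say that Black has *escaped*.

If the state stored at the hub is ever dead, Black continues arbitrarily.

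**Lemma 9.** *If Black follows $\hat\tau$ and never has a dead state stored at the hub, then his king is never captured.*

*Proof.* When the hunter triggers a step, Black answers this move and each of the next $\Lambda-1$ moves of the hunter with a move of the step, unless it is already finished. By (A), the step is finished before the hunter reaches a gate or a different window. So steps do not overlap.

When the hunter stands on a gate, this is the gate of the current station. The runner is therefore on its post. If the hunter captures a gate pawn, the runner recaptures. This frees no White piece, so White is left with the moves of the idle knight and the scouts. Black then only makes idle moves and recaptures scouts. By Lemma 4, White has no other way to reach the king. ∎

**Corollary 10.** *Besides the map $\tau\mapsto\hat\tau$, there is a map $\hat\sigma\mapsto\sigma$ from White's strategies in $P(G)$ to those in $G$ with the following property. If $\hat\sigma$ wins against $\hat\tau$, then $\sigma$ wins against $\tau$.*

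*Proof.* Against $\hat\tau$, the only squares of the lower half that White can see are those of the gate pawns, those visible from there after a capture, and squares within distance two of a window. Capturing a gate pawn always has the same outcome, by the proof of Lemma 9. The times at which steps begin and are interrupted are determined by White's own moves.

By Lemma 8(2), White's observations are therefore determined by his own moves and by the first bits of the states after the completed tours. This holds until Black escapes or has a dead state. The bit for the $k$-th tour is not needed until the step that completes this tour has been triggered.

Given $\hat\sigma$ and bits $b_1,\dots,b_{k-1}$, we can thus simulate White's play up to that moment without knowing $\tau$. Let $\sigma(b_1\dots b_{k-1})$ be the loop of this $k$-th tour. If the moment never comes, or if the step by which Black escapes is triggered first, let it be $0$.

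Suppose that $\hat\sigma$ wins against $\hat\tau$. By Lemma 9, Black has a dead state after some tours $a_1,\dots,a_k$. He has not escaped before, since $\bot$ is not dead. By induction, $a_1,\dots,a_k$ are the letters that $\sigma$ plays against $\tau$, and the stored states are the states of this play. Hence $\sigma$ wins against $\tau$. ∎

## 6 Winning Chances and Guaranteed Wins

We can now combine the two strategies.

**Theorem 11.** *From a hidden-state game $G$ one can compute in polynomial time a position $P(G)$ of $n\times n$ Fog of War chess without draw rules such that $\operatorname{val}(P(G))=\operatorname{val}(G)$. Moreover, White has a guaranteed win in $P(G)$ if and only if he has one in $G$.*

*Proof.* Apply Lemma 3 and the construction of Section 3. Corollaries 7 and 10 give the statement about guaranteed wins.

The four maps in these corollaries are defined by simulating plays. They are therefore measurable and extend to randomized strategies. By Corollary 7, every winning probability that White can secure in $G$ can be secured in $P(G)$. Corollary 10 gives the converse. ∎

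**Theorem 12.** *Fix $0<\varepsilon<1/2$. For $n\times n$ Fog of War chess without draw rules, where $n$ is part of the input, no algorithm distinguishes the positions $P$ with $\operatorname{val}(P)>1-\varepsilon$ from those with $\operatorname{val}(P)\le\varepsilon$.*

*Proof.* By Lemma 1 and Theorem 11, such an algorithm would solve the same problem for probabilistic automata. This contradicts the theorem of Condon and Lipton. ∎

The strategies of Corollary 7 never lose. So if a draw counts as half a point, White's optimal expected score in $P(G)$ is $(1+\operatorname{val}(G))/2$, and this score is uncomputable as well.

Gehnen and Stannat ask how many moves a win needs [9]. For likely wins on large boards, there is no computable bound.

**Corollary 13.** *There is no computable function $f$ such that, in every $n\times n$ position with winning chance above $0.99$ (without draw rules), White can secure probability at least $1/2$ of winning within $f(n)$ moves.*

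*Proof.* Cut the game off after $f(n)$ moves. The result is a finite zero-sum game, whose value can be computed by linear programming. This value would be at least $1/2$ if $\operatorname{val}(P)>0.99$, and it is at most $0.01$ if $\operatorname{val}(P)\le0.01$. This contradicts Theorem 12. ∎

**Theorem 14.** *Deciding whether White has a guaranteed win in a given position of $n\times n$ Fog of War chess without draw rules is 2-EXPTIME-complete under polynomial-time reductions.*

*Proof.* Hardness follows from Lemma 2 and Theorem 11.

For membership, we use Reif's subset construction [11]. There are $2^{O(n^2)}$ positions, including castling and en passant rights. White's *knowledge* is the set of positions compatible with his moves and observations. It can be updated from his last move and the observations that follow it.

Consider the game on knowledge sets in which White chooses a move and the opponent chooses any outcome that is possible from the current set. An outcome is either the end of the game with its result, or White's observations up to his next turn. Every finite play of this game comes from a play on the board. By König's lemma, so does every infinite play. Hence White has a guaranteed win on the board exactly if he can force a win in this game.

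The game on knowledge sets has perfect information and $2^{2^{O(n^2)}}$ vertices. Backward induction solves it in doubly exponential time. ∎

## 7 Final Comments and Open Questions

We determined how hard it is to evaluate an arbitrary position of $n\times n$ Fog of War chess without draw rules. Recognizing guaranteed wins is 2-EXPTIME-complete, and the winning chance cannot be approximated by any algorithm.

For the second result, the absence of draw rules is necessary. With the repetition rule or the fifty-move rule, the game is finite and its value is computable. The exact complexity under these rules remains open.

Our positions give Black a large army, whereas the endgames of [9] leave him a lone king. Against a lone king, White's knowledge consists of his own pieces and one set of squares, so guaranteed wins can be recognized in exponential time. Is the winning chance against a lone king computable?

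We also did not attempt to reach our positions from an opening position, and it would be interesting to know whether both theorems hold under this requirement. Finally, our windows rely on a player knowing that a pawn is blocked without having to move it. Kriegspiel gives no such information, so the same two questions for Kriegspiel need a new gadget.

## References

[1] D. Auger and O. Teytaud. The frontier of decidability in partially observable recursive games. *International Journal of Foundations of Computer Science* 23(7), 2012.

[2] R. J. Aumann and M. Maschler, with R. E. Stearns. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[3] J. Brunner, E. D. Demaine, D. Hendrickson and J. Wellman. Complexity of retrograde and helpmate chess problems: Even cooperative chess is hard. *ISAAC*, 2020. arXiv:2010.09271.

[4] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1):114–133, 1981.

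[5] A. Churchill, S. Biderman and A. Herrick. Magic: The Gathering is Turing complete. arXiv:1904.09828, 2019.

[6] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.

[7] M. J. Coulombe and J. Lynch. Cooperating in video games? Impossible! Undecidability of team multiplayer games. *FUN*, 2018.

[8] A. S. Fraenkel and D. Lichtenstein. Computing a perfect strategy for n×n chess requires time exponential in n. *Journal of Combinatorial Theory, Series A* 31(2):199–214, 1981.

[9] M. Gehnen and J. Stannat. Fog of War Chess. arXiv:2601.18813, 2026.

[10] R. A. Hearn and E. D. Demaine. *Games, Puzzles, and Computation*. A K Peters, 2009.

[11] J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences* 29(2):274–301, 1984.

[12] G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, version of June 2024.

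[13] A. Saffidine, O. Teytaud and S.-J. Yen. Go complexities. *Advances in Computer Games*, 2015.

[14] B. H. Zhang and T. Sandholm. General search techniques without common knowledge for imperfect-information games, and application to superhuman Fog of War chess. arXiv:2506.01242, 2025.
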